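# Minimax density estimation over complicated domains without boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized likelihood density estimators for planar domains pair a Laplacian penalty with boundary conditions, which eliminate the infinite dimensional null space of the penalty. We show that these conditions can be deleted. The resulting free estimator exists and is unique on every bounded domain. We then consider bounded log-densities whose Laplacian is bounded in $L^2$. On every bounded simply connected domain of unit area, the minimax squared Hellinger risk has the order of the area lying within distance $n^{-1/2}$ of the boundary, with constants independent of the domain. The free estimator attains this order once the observations in that strip are left out. If the domain is bounded by finitely many rectifiable Jordan curves, nothing needs to be left out, and a single fit attains the optimal rates $n^{-1/2}$ in squared Hellinger distance and $n^{-1/3}$ in $L^1$. With Neumann conditions and any deterministic smoothing parameter, the worst case rates over the same class are no better than $n^{-1/3}$ and $n^{-1/4}$, already on a square.

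**Keywords:** differential regularization; boundary conditions; harmonic measure; minimax risk; penalized likelihood.

## 1 Introduction

Spatial point data are often confined to regions cut by rivers, coastlines and other barriers. The crime reports of Portland studied by Ferraccioli et al. (2021) are an example: their density changes abruptly from one bank of the river to the other. For such data, those authors proposed DE-PDE, which penalizes the likelihood by the squared Laplacian of the log-density and imposes a zero normal derivative along the boundary. Two questions arise. How much does the shape of the region cost in accuracy? And what should be done when, as is usual, nothing is known about the density at the boundary?

The available theory for DE-PDE follows Silverman (1982) and Gu and Qiu (1993). It requires a regular boundary and an assumption on the estimator itself, and its proof needs the true density to satisfy the boundary conditions. The diffusion estimators of Botev et al. (2010) and Nakagawa et al. (2026) use the same boundary conditions. Bertin et al. (2025) and Bertin and Klutchnikoff (2026) obtain minimax rates on singular domains with local polynomials. Their results concern estimation at one point, under conditions on the local geometry, for densities that are smooth up to that point.

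In spatial regression, Ramsay (2002) imposes Neumann conditions, Wood et al. (2008) replace them by a smoothing spline along the boundary, and Azzimonti et al. (2015) use boundary data supplied by the application. Stein et al. (2018) point out the bias due to boundary conditions and turn to the full Hessian. Binev et al. (2023) and Doumèche (2026) work without boundary data, but assume a Sobolev bound on the trace or on the function. For densities, Kinney (2015) removes boundary conditions from penalties whose null space is finite dimensional. In regression with a Laplacian penalty, some such device is unavoidable, because harmonic polynomials interpolate any data at no cost.

We show that density estimation needs no such device. The exponential of a harmonic function is subharmonic, so the requirement of unit mass already controls the null space. We therefore study DE-PDE with its boundary conditions removed, and we prove a finite sample risk bound valid on every bounded domain.

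A matching lower bound then answers the first question, under the smoothness assumption stated by Ferraccioli et al. (2021). On every bounded simply connected domain $\Omega$ of unit area, and more generally when the holes are not too small,
$$\text{minimax squared Hellinger risk}\;\asymp\;\big|\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<n^{-1/2}\}\big|.$$
The constants depend neither on $n$ nor on $\Omega$. Cusps, narrow passages and fractal coasts matter only through this area. We also prove that the error made near the boundary does not spoil the rate in the interior, and that Neumann conditions lose a power of $n$.

Section 2 defines the estimator. Section 3 contains the existence theorem and the risk bounds. Section 4 makes the comparison with Neumann conditions, and Section 5 discusses limitations and open questions. The proofs are in the appendices.

## 2 Density estimation without boundary conditions

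Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected open set, scaled to have area one. No regularity of $\partial\Omega$ is assumed. Set
$$d(x)=\operatorname{dist}(x,\mathbb R^2\setminus\Omega),\qquad A(r)=|\{x\in\Omega:d(x)<r\}|.$$
Let $X_1,\dots,X_n$ be independent with law $P$ and density $f_0=e^{g_0}$, and let $P_n$ be their empirical measure. Define
$$J(g)=\int_\Omega(\Delta g)^2,\qquad W=\{g\in H^2_{\rm loc}(\Omega):J(g)<\infty\}.$$
Functions in $W$ are continuous in $\Omega$, but may oscillate or diverge at its boundary.

For $\tau\ge0$, let $P_n^\tau$ be the restriction of $P_n$ to $\{d\ge\tau\}$. The *free estimator* is $\hat f=e^{\hat g}$, where $\hat g$ minimizes
$$L(g)=-P_n^\tau g+\int_\Omega e^g+\lambda J(g) \tag{1}$$
over all of $W$. If no observation is retained, we put $\hat f=0$.

For $\tau=0$, (1) is exactly the functional of Ferraccioli et al. (2021), who minimize it over
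$$V=\{g\in H^2(\Omega):\partial g/\partial\nu=0\text{ on }\partial\Omega\}.$$
We use $\tau>0$ only to cover arbitrarily rough boundaries. Unless stated otherwise, $0<\lambda<\infty$.

### 2.1 Relationship with conformal mapping

For $\lambda=\infty$, we minimize over harmonic functions. With $\tau=0$, this gives a nonparametric maximum likelihood estimator with no tuning parameter, in the spirit of the log-concave estimator of Cule et al. (2010).

This estimator is conformally equivariant, since $g\mapsto g\circ\varphi+\log|\varphi'|^2$ preserves both harmonicity and mass. For one observation at the centre of a disc it is uniform, by Jensen's inequality. Hence, for one observation in a simply connected domain, $\hat f=|\varphi'|^2/\pi$, where $\varphi$ is a Riemann map onto the unit disc with $\varphi(X_1)=0$. This is a statistical form of Bieberbach's area principle.

## 3 Theoretical properties

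### 3.1 Well posedness

**Theorem 3.1.** *Let $0<\lambda\le\infty$ and suppose that at least one observation is retained. Then (1) has a unique minimizer in $W$, and $\int\hat f=P_n^\tau(\Omega)$. In particular, $\hat f$ is a probability density when $\tau=0$.*

*Proof.* See Appendix B. □

### 3.2 A risk bound on arbitrary domains

We use the squared Hellinger distance $D_H(f,f_0)=\int(\sqrt f-\sqrt{f_0})^2$. Fix $M>0$. For $g_0\in W$, let $\rho(x)$ be the largest $r\le d(x)$ such that the oscillation of $g_0$ on the disc $B(x,r)$ is at most $2M$. Thus $\rho=d$ whenever $|g_0|\le M$. Put
$$\Lambda_\tau=P(d<\tau)+\int_{\{x\in\Omega:\,d\ge\tau\}}f_0\log\Big(1+\frac1{nf_0\rho^2}\Big).$$

**Theorem 3.2.** *There is a constant $C$, depending only on $M$, such that for every $\Omega$, every log-density $g_0\in W$, and all $n\ge1$, $\lambda>0$ and $\tau\ge0$,*
$$\mathbb E\,D_H(\hat f,f_0)\le C\Big\{\lambda J(g_0)+\frac1{n\sqrt\lambda}+\Lambda_\tau\Big\}. \tag{2}$$

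*Proof.* See Appendix C. □

The first two terms are those of Ferraccioli et al. (2021, Theorem 3.2). The third is the price of the unknown boundary behaviour. Nothing is assumed about $\hat g$, and $g_0$ may be unbounded.

### 3.3 The minimax risk

**Assumption 1.** The log-density $g_0\in W$ satisfies $|g_0|\le M$ and $J(g_0)\le R^2$.

This is Assumption 1 of Ferraccioli et al. (2021), with the bounds made explicit. We denote the corresponding class of densities by $\mathcal F=\mathcal F(M,R)$, where $M>0$ and $R\ge0$.

**Assumption 2.** Every bounded component of $\mathbb R^2\setminus\Omega$ has diameter at least $n^{-1/2}\log(en)$.

Assumption 2 is vacuous for simply connected domains. It holds for all large $n$ if $\Omega$ has finitely many holes and none is a single point.

**Theorem 3.3.** *Let $\Omega$ satisfy Assumption 2. Take $\tau=n^{-1/2}$ and any $\lambda\in[n^{-1},n^{-1/2}]$. There are constants $c,C>0$, depending only on $M$, such that*
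$$c\,A(n^{-1/2})\le\inf_{\check f}\sup_{f_0\in\mathcal F}\mathbb E\,D_H(\check f,f_0)\le\sup_{f_0\in\mathcal F}\mathbb E\,D_H(\hat f,f_0)\le C(1+R^2)\,A(n^{-1/2}),$$
*where the infimum is over all nonnegative estimators. For $\tau=0$, the upper bound holds after adding $C\int_0^{n^{-1/2}}A(r)\,dr/r$.*

*Proof.* See Appendix D. □

**Remark.** Suppose that $A(r)\asymp r^{2-\alpha}$ for $r\le1$, with $1\le\alpha<2$, so that the boundary has inner Minkowski dimension $\alpha$. Under Assumption 2, the minimax rate is then $n^{-1+\alpha/2}$, and it is attained with $\tau=0$. The choice of $\lambda$ does not involve $\alpha$.

**Remark.** Some condition on the holes is necessary. Deleting a fine finite grid of points from a square makes $A(n^{-1/2})=1$. It leaves $\mathcal F$ unchanged, because points are removable for bounded harmonic functions.

### 3.4 Localization of the boundary error

The next theorem shows that the large errors stay close to the boundary.

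**Theorem 3.4.** *Let $\lambda=n^{-2/3}$.*

*(a) Let $\Omega$ be arbitrary and $\tau=n^{-1/2}$. For each compact $\Omega'\subset\Omega$, uniformly over $f_0\in\mathcal F$,*
$$\int_{\Omega'}\Big(\sqrt{\hat f}-\sqrt{f_0}\Big)^2=O_P(n^{-2/3}).$$

*(b) Suppose that $A(r)\le Kr$ for all $r>0$, and let $\tau=0$. Then, with $C=C(M,R,K)$, for all $n\ge1$ and $f_0\in\mathcal F$,*
$$\mathbb E\,D_H(\hat f,f_0)\le Cn^{-1/2},\qquad \mathbb E\|\hat f-f_0\|_1\le Cn^{-1/3}.$$

*Proof.* See Appendix E. □

The hypothesis of (b) holds when $\partial\Omega$ consists of finitely many rectifiable curves.

For $R>0$, the $L^1$ rate $n^{-1/3}$ cannot be improved, and neither can the rate in (a) if $\Omega'$ contains a disc. Indeed, $\mathcal F$ contains the usual Assouad family of bumps on that disc, with width $n^{-1/6}$ and height $cn^{-1/3}$ (see Tsybakov, 2009, Section 2.7). These lower bounds hold even if $f_0$ is known near $\partial\Omega$. In the setting of (b), ignorance of the boundary behaviour thus costs nothing in the $L^1$ rate.

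For rougher boundaries, there is a transition at dimension $4/3$.

**Corollary 3.5.** *Let $R>0$. Let $\Omega$ be simply connected, with $A(r)\asymp r^{2-\alpha}$ for $r\le1$, where $1\le\alpha<2$. The minimax $L^1$ risk over $\mathcal F$ has order $n^{-1/3}$ if $\alpha<4/3$, and order $n^{-1+\alpha/2}$ if $\alpha>4/3$. Both rates are attained by fitting the free estimator separately on each Whitney square of $\Omega$.*

*Proof.* See Appendix E. □

## 4 Comparison with Neumann boundary conditions

Let $\tilde f=e^{\tilde g}$, where $\tilde g$ minimizes (1) over $V$ with $\tau=0$.

**Theorem 4.1.** *Let $\Omega=(0,1)^2$. There are $c>0$ and $n_0$, depending only on $M$, such that for all $n\ge n_0$ and every deterministic $\lambda>0$,*
$$\sup_{f_0\in\mathcal F(M,0)}\mathbb E\,D_H(\tilde f,f_0)\ge cn^{-1/3},\qquad\sup_{f_0\in\mathcal F(M,0)}\mathbb E\|\tilde f-f_0\|_1\ge cn^{-1/4}.$$

*Proof.* See Appendix F. □

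On the square, with $R>0$, the worst case rates over $\mathcal F$ are therefore as follows.

| | Squared Hellinger | $L^1$ |
|---|---|---|
| Minimax | $n^{-1/2}$ | $n^{-1/3}$ |
| No boundary conditions, $\lambda=n^{-2/3}$ | $n^{-1/2}$ | $n^{-1/3}$ |
| Neumann conditions, any deterministic $\lambda$ | $\gtrsim n^{-1/3}$ | $\gtrsim n^{-1/4}$ |

The rate $n^{-2/3}$ in Ferraccioli et al. (2021) is obtained by perturbing the minimizer in the direction of its difference from $g_0$. This step requires $g_0\in V$. By Theorem 3.3, no estimator achieves that rate uniformly under Assumption 1 alone.

## 5 Discussion and future research directions

Under Assumption 1, boundary conditions are not needed for well posedness, and Neumann conditions prevent minimax optimality. The situation differs for a density known to be smooth up to a regular boundary. There the squared Hellinger rate $n^{-2/3}$ is attainable, while (2) still gives $n^{-1/2}$. We do not claim that the free estimator adapts to that smaller class.

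The Laplacian enters the risk bounds through Lemma A.1 and the product rule. This suggests an extension to general elliptic penalties, which we have not carried out. The analysis of a finite element discretization also remains to be done. Finally, we do not know whether $\tau=0$ is optimal on every simply connected domain, or whether a single global fit attains the rates of Corollary 3.5 when $\alpha>1$.

## References

Azzimonti, L., Sangalli, L. M., Secchi, P., Domanin, M. and Nobile, F. (2015). Blood flow velocity field estimation via spatial regression with PDE penalization. *J. Amer. Statist. Assoc.* 110, 1057–1071.

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Bertin, K., Klutchnikoff, N. and Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. arXiv:2308.01156.

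Binev, P., Bonito, A., Cohen, A., Dahmen, W., DeVore, R. and Petrova, G. (2023). Solving PDEs with incomplete information. arXiv:2301.05540.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 331–355.

Botev, Z. I., Grotowski, J. F. and Kroese, D. P. (2010). Kernel density estimation via diffusion. *Ann. Statist.* 38, 2916–2957.

Cule, M., Samworth, R. and Stewart, M. (2010). Maximum likelihood estimation of a multi-dimensional log-concave density. *J. R. Stat. Soc. B* 72, 545–607.

Doumèche, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

Ferraccioli, F., Arnone, E., Finos, L., Ramsay, J. O. and Sangalli, L. M. (2021). Nonparametric density estimation over complicated domains. *J. R. Stat. Soc. B* 83, 346–368.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

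Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: theory. *Ann. Statist.* 21, 217–234.

Kinney, J. B. (2015). Unification of field theory and maximum entropy methods for learning probability densities. arXiv:1411.5371.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Nakagawa, T., Takanashi, K., McAlinn, K. and Kanamori, T. (2026). Fast boundary-aware spatial intensity estimation on complex domains. arXiv:2607.22366.

Ramsay, T. (2002). Spline smoothing over difficult regions. *J. R. Stat. Soc. B* 64, 307–319.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* 10, 795–810.

Stein, O., Grinspun, E., Wardetzky, M. and Jacobson, A. (2018). Natural boundary conditions for smoothing in geometry processing. arXiv:1707.04348.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

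van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I.* Wiley.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5, 299–308.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

Wood, S. N., Bravington, M. V. and Hedley, S. L. (2008). Soap film smoothing. *J. R. Stat. Soc. B* 70, 931–955.

# Supplementary material

Constants $c,C>0$ depend at most on $M$, unless stated otherwise. We write $s=n^{-1/2}$.

## A Local estimates

Following an idea of Wong and Shen (1995), we truncate log-likelihood ratios from below. Set
$$\psi(t)=\max(t,-2),\qquad\Phi(t)=e^t-1-\psi(t).$$
Then
$$\Phi(t)\ge(e^{t/2}-1)^2,\qquad\Phi(t)\ge\psi(t)^2/4,\qquad e^t\le2+2\Phi(t). \tag{3}$$
The first inequality follows from $\psi(t)\le2(e^{t/2}-1)$, and it implies the third. For the second, note that $\Phi\ge1$ on $(-\infty,-2]$, and that $(e^t-1-t)/t^2$ is increasing and exceeds $1/4$ at $t=-2$.

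For an open disc $B$ of radius $r$, let $kB$ be the concentric disc of radius $kr$, and put
$$\|\phi\|_B^2=\sum_{k=0}^2r^{2k-2}\int_B|\nabla^k\phi|^2,\qquad a_B(\delta)^2=r^{-2}\int_{4B}\psi(\delta)^2+r^2\int_{4B}(\Delta\delta)^2.$$
Sobolev's inequality gives $\sup_B|\phi|\le C\|\phi\|_B$.

**Lemma A.1.** *Let $\delta\in W$ and $\overline{4B}\subset\Omega$.*

*(a) $\sup_B\delta\le\log\big(r^{-2}\int_{4B}e^\delta\big)+Cr\|\Delta\delta\|_{L^2(4B)}$.*

*(b) If $\sup_B\delta>-2$, then $\|\delta\|_B\le Ca_B(\delta)$.*

*(c) On $B$ we can write $\psi(\delta)=\phi_+-b$, where $b\ge0$ is a constant and $\|\phi\|_B+b\le Ca_B(\delta)$.*

*Proof.* By scaling, take $r=1$, and write $a=a_B(\delta)$. Let $v$ be the Newtonian potential of $1_{4B}\Delta\delta$. Then $u=\delta-v$ is harmonic in $4B$, and
$$\|v\|_{H^2(4B)}+\sup_{4B}|v|\le C\|\Delta\delta\|_{L^2(4B)}\le Ca.$$
The mean value property of $u$ on unit discs and Jensen's inequality give (a).

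Since $u\le\psi(\delta)+|v|$, the mean value property also gives $u\le C_1a$ on $3B$. Under the hypothesis of (b),
$$\sup_B\delta=\sup_B\psi(\delta)\ge-a,$$
because $\int_B\psi(\delta)^2\le a^2$. So the harmonic function $C_1a-u$ is nonnegative on $3B$, and its infimum over $B$ is at most $Ca$. Harnack's inequality yields $|u|\le Ca$ on $2B$. Interior derivative estimates give $\|u\|_B\le Ca$, which proves (b).

For (c), if $\sup_B\delta>-2$, take $b=\min(2,\sup_B|\delta|)$ and $\phi=\delta+b$. Otherwise $\psi(\delta)=-2$ on $B$, so $a\ge2$, and we take $\phi=0$ and $b=2$. □

**Lemma A.2.** *For a disc $B$ and a Borel set $Q\subset B$, let*
$$Z(B,Q)=\sup_{\|\phi\|_B\le1}|(P_n-P)(1_Q\phi_+)|.$$
*Then $\mathbb EZ(B,Q)^2\le CP(Q)/n$.*

*Proof.* Let $\varepsilon_i$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) gives, for bounded $T\subset\mathbb R^n$,
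$$\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_i(t_i)_+\Big|^2\le4\,\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|^2.$$
Let $k_x$ represent evaluation at $x$ in the Hilbert norm $\|\cdot\|_B$, so that $\|k_x\|_B\le C$. By symmetrization and contraction,
$$\mathbb EZ(B,Q)^2\le C\,\mathbb E\Big\|\frac1n\sum_{i:X_i\in Q}\varepsilon_ik_{X_i}\Big\|_B^2\le\frac{CP(Q)}n.\qquad\square$$

## B Proof of Theorem 3.1

Let $m=P_n^\tau(\Omega)>0$. As in Silverman (1982), minimizing $L(g+c)$ over constants $c$ shows that we may restrict attention to functions with $\int e^g=m$. For these, Lemma A.1(a) gives
$$\sup_{\Omega'}g\le C_{\Omega'}\{1+J(g)^{1/2}\}$$
on every compact $\Omega'\subset\Omega$. Applying this at the observations shows that $L$ is bounded below. It also shows that $J(g_k)$ is bounded along a minimizing sequence $g_k$. The $g_k$ are then locally uniformly bounded above. Since $L(g_k)$ is bounded, they are bounded below at each retained observation.

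Write $g_k=u_k+v_k$, where $v_k$ is the Newtonian potential of $1_\Omega\Delta g_k$. The $v_k$ are bounded in $H^2$ of a disc containing $\overline\Omega$. Along a subsequence, they converge weakly in that space and uniformly.

The harmonic functions $u_k$ are locally uniformly bounded above, and bounded at one point. By Harnack's inequality and connectedness, a further subsequence converges locally uniformly to a harmonic function.

Thus $g_k\to\hat g\in W$ locally uniformly, and $\Delta g_k\to\Delta\hat g$ weakly in $L^2(\Omega)$. Fatou's lemma and weak lower semicontinuity show that $\hat g$ is a minimizer. Strict convexity of the exponential gives uniqueness. When $\lambda=\infty$, the same argument applies with $v_k=0$. □

## C Proof of Theorem 3.2

For $\delta\in W$, define the energy
$$\mathcal E(\delta)=\int_\Omega\Phi(\delta)f_0+\lambda J(\delta).$$
The next lemma uses a covering adapted to $f_0$ and $\lambda$, in the spirit of Birman and Solomyak (1967).

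**Lemma C.1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C\{(n\sqrt\lambda)^{-1}+\Lambda_\tau\}$ such that, simultaneously for all $\delta\in W$ of finite energy,*
$$(P_n^\tau-P)\psi(\delta)\le\tfrac14\mathcal E(\delta)+\Xi.$$

*Proof.* The function $\rho$ is positive and 1-Lipschitz. Put
$$r(x)=\tfrac1{10}\min\{\rho(x),(\lambda/f_0(x))^{1/4}\}.$$
By Vitali's covering lemma, $\Omega$ is covered by countably many discs $B_j=B(x_j,r_j)$, with $r_j=r(x_j)$, such that the discs $\frac15B_j$ are disjoint. On $4B_j$, the functions $f_0$, $\rho$ and $r$ are within constant factors of their values at $x_j$. Hence the discs $4B_j$ containing a given point have comparable radii, and a comparison of areas shows that their number is bounded.

Partition $\{x\in\Omega:d\ge\tau\}$ into Borel sets $Q_j\subset B_j$, and write
$$p_j=f_0(x_j)r_j^2,\qquad q_j=P(Q_j)\le Cp_j,\qquad e_j=\int_{4B_j}\{\Phi(\delta)f_0+\lambda(\Delta\delta)^2\}.$$
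Bounded overlap gives $\sum_je_j\le C_0\mathcal E(\delta)$. Let $\epsilon=1/(8C_0)$. We shall find $\xi_j\ge0$, not depending on $\delta$, such that
$$(P_n-P)(1_{Q_j}\psi(\delta))\le2\epsilon e_j+\xi_j,\qquad\mathbb E\xi_j\le Cq_j\Big\{\log\Big(1+\frac1{np_j}\Big)+\frac{r_j^2}{n\lambda}\Big\}. \tag{4}$$

*Cells with $np_j\ge1$.* By (3) and the inequality $f_0(x_j)r_j^4\le\lambda$, we have $p_ja_{B_j}(\delta)^2\le Ce_j$. With $Z_j=Z(B_j,Q_j)$, Lemma A.1(c) gives
$$(P_n-P)(1_{Q_j}\psi(\delta))\le CZ_j(e_j/p_j)^{1/2}\le\epsilon e_j+CZ_j^2/p_j.$$
By Lemma A.2, the last term has mean at most $Cq_j/(np_j)$. This proves (4) for these cells.

*Cells with $np_j<1$.* Let $\hat q_j=P_n(Q_j)$. Lemma A.1(a), (3) and the bound $\psi\ge-2$ give
$$(P_n-P)(1_{Q_j}\psi(\delta))\le2q_j+\hat q_j\big\{C+\log(1+e_j/p_j)+Cr_j(e_j/\lambda)^{1/2}\big\}.$$
Since $\log(1+xy)\le x+\log(1+y)$ for $x,y\ge0$,
$$\hat q_j\log(1+e_j/p_j)\le\epsilon e_j+\hat q_j\log\{1+\hat q_j/(\epsilon p_j)\}.$$
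By Young's inequality, the first part of (4) therefore holds with
$$\xi_j=2q_j+C\hat q_j+\hat q_j\log\{1+\hat q_j/(\epsilon p_j)\}+C\hat q_j^2r_j^2/\lambda.$$
Here $\mathbb E\hat q_j^2\le q_j/n+q_j^2\le Cq_j/n$. If $q_j>0$, Jensen's inequality under the probability weighted by $\hat q_j/q_j$ yields
$$\mathbb E\Big[\hat q_j\log\Big(1+\frac{\hat q_j}{\epsilon p_j}\Big)\Big]\le q_j\log\Big(1+\frac C{np_j}\Big).$$
This proves the second part of (4). The case $q_j=0$ is trivial.

*Summation.* Set $\Xi=2P(d<\tau)+\sum_j\xi_j$. The asserted inequality follows from (4) and $\psi\ge-2$. The definition of $r$ gives
$$\log\Big(1+\frac1{nf_0r^2}\Big)+\frac{r^2}{n\lambda}\le C\log\Big(1+\frac1{nf_0\rho^2}\Big)+\frac C{n\sqrt{\lambda f_0}}.$$
Integrate this against $f_0$ over the cells, and use $\int\sqrt{f_0}\le1$, to bound $\mathbb E\,\Xi$. □

Now let $g\in W$ satisfy $L(g)\le L(g_0)$, and put $\delta=g-g_0$. Its energy is finite. Since $\delta\le\psi(\delta)$,
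$$\int(e^\delta-1)f_0+\lambda J(g)\le P_n^\tau\psi(\delta)+\lambda J(g_0).$$
Subtract $P\psi(\delta)$ and use $J(g)\ge\frac12J(\delta)-J(g_0)$. This gives
$$\tfrac12\mathcal E(\delta)\le(P_n^\tau-P)\psi(\delta)+2\lambda J(g_0).$$
By Lemma C.1,
$$\mathcal E(g-g_0)\le4\,\Xi+8\lambda J(g_0). \tag{5}$$
Take $g=\hat g$, and note that $D_H(\hat f,f_0)\le\mathcal E(\hat g-g_0)$ by (3). If no observation is retained, take instead $g=g_0-2$, for which the energy exceeds $1=D_H(0,f_0)$. Taking expectations proves (2). □

## D Proof of Theorem 3.3

If $\{d\ge r\}$ is nonempty, the Brunn–Minkowski inequality gives $\{1-A(r)\}^{1/2}+\sqrt\pi\,r\le1$. Hence, in every case,
$$A(r)\ge r\qquad(0<r\le1). \tag{6}$$
Write $U=\{x\in\Omega:d(x)<s\}$.

### D.1 Upper bound

**Lemma D.1.** *Under Assumption 2, $s^2\int_{\{d\ge s\}}d^{-2}\le CA(s)$.*

*Proof.* Put $\ell=s\log(en)$. Let $d(x)\ge s$, let $z$ be a boundary point nearest to $x$, and set $m=\min\{d(x),\ell\}$.

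Consider a circle about $z$ of radius $t\in(m/4,m/2)$. By Assumption 2, it meets the component of $\mathbb R^2\setminus\Omega$ that contains $z$. It also meets the segment from $z$ to $x$, at a point where $d=t>s/4$. Since $d$ is 1-Lipschitz, a length at least $s/4$ of the circle lies in $U$. Integrating over $t$,
$$|U\cap B(x,2d(x))|\ge sm/16.$$
Fubini's theorem now gives
$$\int_{\{d\ge s\}}d^{-2}\le\frac{16}s\int_U\int_{\{x:\ d(x)\ge s,\ |x-y|<2d(x)\}}\Big(\frac1{d(x)^3}+\frac1{\ell\,d(x)^2}\Big)dx\,dy.$$
In the inner integral, $d(x)\ge\max(s,|x-y|/2)$ and $|x-y|<2$. That integral is therefore at most $C/s+C\log(en)/\ell\le C/s$. □

For $f_0\in\mathcal F$ we have $\rho=d$, so Lemma D.1 gives $\Lambda_s\le CA(s)$. Moreover,
$$\Lambda_0\le\Lambda_s+C\int_U\log(1+s^2/d^2)\le CA(s)+C\int_0^sA(r)\frac{dr}r.$$
For the stated range of $\lambda$, the other two terms in (2) sum to at most $(1+R^2)s$. By (6), both upper bounds follow.

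### D.2 Lower bound

Here we only use that the holes have diameter at least $s$. The least favourable log-densities are harmonic extensions of random boundary values.

*Step 1: harmonic measure.* Tile the plane by half-open squares of side $s$, and let $Q_j$ be those that meet $\partial\Omega$. Let $\omega_j(x)$ be the probability that Brownian motion from $x$ leaves $\Omega$ at a point of $Q_j$. The $\omega_j$ are nonnegative and harmonic, and they sum to one.

Let $x\in U$, put $t=d(x)$, and let $z$ be a nearest boundary point. Consider the event that, before leaving $B(x,2t)$, the motion traces a closed loop around $z$ within the annulus $t/4<|y-z|<t/2$. By scale and rotation invariance, its probability is a positive absolute constant.

The component of $\mathbb R^2\setminus\Omega$ containing $z$ has diameter greater than $t$, so it meets any such loop. On this event, the motion therefore leaves $\Omega$ inside $B(x,2s)$. At most 25 squares meet this disc. Hence one of them satisfies $\omega_j(x)\ge c_0$, for an absolute constant $c_0>0$.

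*Step 2: a Gram matrix.* Call $j$ good if $\int_U\omega_j\le50s^2$. Since $\sum_j\int_U\omega_j=A(s)$, at most $A(s)/(50s^2)$ indices are not good. The points within distance $2s$ of a given square have area at most $25s^2$. So, on at least half of $U$, the index found in Step 1 is good.

From now on we keep only good indices. The matrix $G_U=(\int_U\omega_i\omega_j)_{i,j}$ has nonnegative entries and row sums at most $50s^2$. Thus
$$\operatorname{tr}G_U\ge c_0^2A(s)/2,\qquad\|G_U\|_{\rm op}\le50/n. \tag{7}$$

*Step 3: a parametric submodel.* Let $\kappa=\min(M,1)/2$. For $\theta_j\in[-1,1]$, let $f_\theta$ be the density proportional to $\exp(\kappa\sum_j\theta_j\omega_j)$. Then $|\log f_\theta|\le2\kappa$, so $f_\theta\in\mathcal F(M,0)$.

Let $G$ be the Gram matrix in $L^2(\Omega)$ of the centred functions $\bar\omega_j=\omega_j-\int\omega_j$. The Fisher information of one observation satisfies $I(\theta)\preceq e\kappa^2G\preceq G$.

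Given an estimator $\check f$, clip it to $[e^{-1},e]$, take its logarithm, and project the result in $L^2(\Omega)$ onto the span of the $\bar\omega_j$. Write the projection as $\kappa\sum_j\check\theta_j\bar\omega_j$, with $\check\theta$ of least norm. Then
$$D_H(\check f,f_\theta)\ge c\,(\check\theta-\theta)^\top G(\check\theta-\theta).$$

Give the $\theta_j$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density vanishes at the endpoints and has Fisher information $\pi^2$. The van Trees inequality (van Trees, 1968; see also Gill and Levit, 1995) states that, under the joint law of parameter and data,
$$\mathbb E(\check\theta-\theta)(\check\theta-\theta)^\top\succeq\{n\,\mathbb EI(\theta)+\pi^2\mathrm{Id}\}^{-1}.$$
The Bayes risk is therefore at least $c\operatorname{tr}\chi(G)$, where $\chi(t)=t/(nt+\pi^2)$.

*Step 4: conclusion.* We have $G_U\preceq G+ww^\top$, with $w_j=\int\omega_j$. The function $\chi$ is increasing and bounded by $1/n$. Interlacing of eigenvalues and (7) give
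$$\operatorname{tr}\chi(G)\ge\operatorname{tr}\chi(G_U)-\frac1n\ge\frac{c_0^2A(s)}{120}-\frac1n.$$
By (6), this is at least $cA(s)$ for $n\ge n_0$, where $n_0$ is an absolute constant. For $n<n_0$, the minimax risk is at least its value at $n_0$, and the holes have diameter at least $n_0^{-1/2}$. By (6), that value is bounded below by a positive constant, while $A(s)\le1$. □

## E Proofs of Theorem 3.4 and Corollary 3.5

Let $f_0\in\mathcal F$, $\tau\le s$ and $h=\lambda^{1/4}=n^{-1/6}$. Suppose that some observation is retained. Put $\delta=\hat g-g_0$, $\mathcal E=\mathcal E(\delta)$, and
$$E(t)=\int_{\{d>t\}}\{\Phi(\delta)f_0+\lambda(\Delta\delta)^2\}.$$
Tile the plane by squares $Q$ of side $h$, and let $B_Q$ be the concentric disc of radius $h$. Define
$$S=\lambda(1+R^2)+h^{-2}\sum_QZ(B_Q,Q)^2.$$
By Lemma A.2, $\mathbb ES\le C(1+R^2)n^{-2/3}$. The next lemma adapts the hole-filling method of Widman (1971).

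**Lemma E.1.** *There is $\sigma\in(0,1)$, depending only on $M$, such that for all $t\ge0$, with $\ell=h+\{e^ME(t)\}^{1/2}$,*
$$E(t+12\ell)\le\sigma E(t)+CS.$$

*Proof.* Mollify the indicator of $\{d>t+7\ell\}$ at scale $\ell$. This gives a smooth $\eta$ with $0\le\eta\le1$ and $|\nabla^k\eta|\le C\ell^{-k}$ for $k\le2$. It vanishes on $\{d<t+6\ell\}$ and equals one on $\{d>t+8\ell\}$.

Differentiating $L$ at $\hat g$ in the compactly supported direction $\eta\delta$, we obtain
$$\int\eta\delta e^\delta f_0+2\lambda\int\Delta\hat g\,\Delta(\eta\delta)=P_n(\eta\delta)\le P_n(\eta\psi(\delta)).$$
Since $ye^y\ge e^y-1$ for all real $y$,
$$\int\eta\Phi(\delta)f_0+2\lambda\int\Delta\hat g\,\Delta(\eta\delta)\le(P_n-P)(\eta\psi(\delta)). \tag{8}$$

*The right side of (8).* If $Q$ meets the support of $\eta$, then $\overline{4B_Q}\subset\{d>t\}$. By Lemma A.1(c), we have $\eta\psi(\delta)=(\eta\phi)_+-(\eta b)_+$ on $B_Q$. As $\ell\ge h$, both $\eta\phi$ and $\eta b$ have norm at most $Ca_{B_Q}(\delta)$. Over these squares, $\sum h^2a_{B_Q}(\delta)^2\le CE(t)$ by (3). By the Cauchy–Schwarz inequality, the right side of (8) is at most
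$$C\{SE(t)\}^{1/2}\le\tfrac12E(t)+CS.$$

*The left side of (8).* Write $\Delta(\eta\delta)=\eta\Delta\delta+\gamma$, where $\gamma=2\nabla\eta\cdot\nabla\delta+\delta\Delta\eta$. The function $\gamma$ is supported in $T=\{t+6\ell\le d\le t+8\ell\}$. Cover $T$ by discs $B$ of radius $\ell$, centred at a maximal $\ell$-separated subset of $T$. The discs $4B$ have bounded overlap and lie in $\{t+\ell<d\le t+12\ell\}$.

We cannot have $\delta\le-2$ throughout one of the discs $B$, since this would give $E(t)\ge\pi e^{-M}\ell^2>E(t)$. So Lemma A.1(b) applies, and
$$\int_B\gamma^2\le C\ell^{-2}\|\delta\|_B^2\le C\int_{4B}\{\ell^{-4}\psi(\delta)^2+(\Delta\delta)^2\}.$$
Put $D=E(t)-E(t+12\ell)$. Since $\lambda\le\ell^4$, summing over the discs gives $\lambda\int\gamma^2\le CD$. Also $\lambda\int_T(\Delta\delta)^2\le D$. Writing $\Delta\hat g=\Delta\delta+\Delta g_0$ and using Young's inequality,
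$$2\lambda\int\Delta\hat g\,(\eta\Delta\delta+\gamma)\ge\lambda\int\eta(\Delta\delta)^2-CD-2\lambda R^2.$$

Thus (8) gives $E(t+12\ell)\le C_2D+\frac12E(t)+CS$. Rearranging proves the lemma, with $\sigma=(C_2+\frac12)/(C_2+1)$. □

Define $t_0=0$ and $t_{k+1}=t_k+12[h+\{e^ME(t_k)\}^{1/2}]$. Iterating Lemma E.1 gives
$$E(t_k)\le\sigma^k\mathcal E+CS,\qquad t_k\le C\{\mathcal E^{1/2}+k(h+S^{1/2})\}. \tag{9}$$

*Proof of Theorem 3.4(a).* All limits below are uniform over $\mathcal F$. Some observation is retained with probability tending to one. By dominated convergence,
$$\Lambda_s\le C\int_\Omega\min(1,s^2/d^2)\to0.$$
Hence (5) shows that $\mathcal E\to0$ in probability.

Choose $k=O(\log n)$ with $\sigma^k\le1/n$. By (9), $t_k\to0$ in probability, and $E(t_k)=O_P(n^{-2/3})$. With probability tending to one, $\Omega'\subset\{d>t_k\}$. The claim follows from (3). □

*Proof of Theorem 3.4(b).* Constants may now depend on $R$ and $K$. We have
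$$\Lambda_0\le C\int_\Omega\log(1+s^2/d^2)=C\int_0^\infty\frac{2s^2A(r)}{r(r^2+s^2)}\,dr\le Cs. \tag{10}$$
By (5), $\mathbb E\mathcal E\le Cn^{-1/2}$. This proves the first bound.

Let $m$ be the least $k\ge0$ with $\sigma^k\mathcal E\le S$. Then $E(t_m)\le CS$. For $k<m$, we have $E(t_k)\le C\sigma^k\mathcal E$, and hence $t_{k+1}\le C\{\mathcal E^{1/2}+(k+1)h\}$.

The shell $\{t_k<d\le t_{k+1}\}$ has area at most $Kt_{k+1}$. Also,
$$|\hat f-f_0|\le\Big(\sqrt{\hat f}-\sqrt{f_0}\Big)^2+2\sqrt{f_0}\,\Big|\sqrt{\hat f}-\sqrt{f_0}\Big|.$$
Applying the Cauchy–Schwarz inequality on each shell and on $\{d>t_m\}$, we obtain
$$\|\hat f-f_0\|_1\le\mathcal E+C\sum_{k<m}\{t_{k+1}E(t_k)\}^{1/2}+CS^{1/2}\le C\{\mathcal E+\mathcal E^{3/4}+(h\mathcal E)^{1/2}+S^{1/2}\}.$$
By Jensen's inequality, the four terms have means of order at most $n^{-1/2}$, $n^{-3/8}$, $n^{-1/3}$ and $n^{-1/3}$. □

*Proof of Corollary 3.5.* The lower bound $n^{-1/3}$ was recalled in Section 3.4. The lower bound $n^{-1+\alpha/2}$ follows from Theorem 3.3, since $\|f-f_0\|_1\ge D_H(f,f_0)$.

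For the upper bound, constants may depend on $R$ and $\Omega$. Partition $\Omega$ into Whitney squares $Q$, on each of which $d$ is comparable to the side length. Let $N_Q$ be the number of observations in $Q$, and put $q=P(Q)\asymp|Q|$.

The conditional density on $Q$, rescaled to the unit square, belongs to $\mathcal F(2M,R)$. Estimate it as in Theorem 3.4(b) from these $N_Q$ observations. Give the estimate mass $N_Q/n$, using zero if $N_Q=0$. Since $\mathbb E(1+N_Q)^{-1}\le(nq)^{-1}$, the $L^1$ risk on $Q$ is at most
$$\mathbb E|N_Q/n-q|+Cq\,\mathbb E(1+N_Q)^{-1/3}\le Cq\min\{1,(nq)^{-1/3}\}.$$
The total risk is therefore at most
$$C\int_\Omega\min\{1,(s/d)^{2/3}\}\le Cs^{2/3}\sum_{k\ge0:\,2^ks\le2}(2^ks)^{4/3-\alpha}.$$
This is $O(s^{2/3})$ for $\alpha<4/3$, and $O(s^{2-\alpha})$ for $\alpha>4/3$. □

## F Proof of Theorem 4.1

Write $h=\lambda^{1/4}$. We first bound the roughness of $\tilde g$ when $f_0\in\mathcal F(M,0)$ and $f_0\le2$. The inequality $L(\tilde g)\le L(0)$ gives
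$$\int\Phi(\tilde g)+\lambda J(\tilde g)\le(P_n-P)\psi(\tilde g)+\int\psi(\tilde g)(f_0-1).$$
By Lemma C.1 with $\delta=\tilde g$, the first term on the right is at most $\frac12\int\Phi(\tilde g)+\frac14\lambda J(\tilde g)+\Xi$. By (3), the second is at most $\frac12\int\Phi(\tilde g)+2\|f_0-1\|_2^2$. Using (10), we conclude that
$$\mathbb E\,\lambda J(\tilde g)\le C\{(nh^2)^{-1}+n^{-1/2}+\|f_0-1\|_2^2\}. \tag{11}$$

Fix $b\in[n^{-1/3},n^{-1/4}]$. In each of the next two cases, $K\ge1$ is a large constant depending only on $M$. The other constants do not depend on $K$ until it has been chosen.

*Case 1: $h\le b$.* Take $f_0=1$ and $r=Kb$, with $n$ large enough that $r\le1/2$. Fix a nonzero $\beta\in C_c^\infty((0,1)^2)$ with $|\beta|\le1$ and $\int\beta=0$. Let $\beta_j$ be $\lfloor1/r\rfloor^2$ translates of $\beta(\cdot/r)$ with disjoint supports in $\Omega$.

The variable $(P_n-P)\beta_j$ has variance of order $r^2/n$. Its fourth moment is at most $Cr^4/n^2$, because $nr^2\ge1$. By Hölder's inequality, its absolute mean is at least $cr/\sqrt n$.

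Let $\phi=\sum_j\pm\beta_j$, where the signs are those of $(P_n-P)\beta_j$. Then $\phi\in V$, $|\phi|\le1$ and $\|\Delta\phi\|_2\le Cr^{-2}$. Stationarity of $\tilde g$ gives
$$(P_n-P)\phi=\int\phi(\tilde f-1)+2\lambda\int\Delta\tilde g\,\Delta\phi.$$
By (11),
$$\mathbb E\,\lambda J(\tilde g)^{1/2}\le C(hn^{-1/2}+h^2n^{-1/4})\le Cbn^{-1/2}.$$
Taking expectations in the stationarity equation, we obtain
$$\frac c{Kb\sqrt n}\le\mathbb E\|\tilde f-1\|_1+\frac C{K^2b\sqrt n}.$$
For large $K$, this yields
$$\mathbb E\|\tilde f-f_0\|_1\ge\frac c{b\sqrt n}. \tag{12}$$

*Case 2: $h>b$.* Let $m=\lceil K/b\rceil$ and $r=1/m$. Put
$$u(y)=e^{-2\pi y_2}\cos(2\pi y_1),\qquad\kappa=\tfrac12\min(M,\tfrac13).$$
Let $f_0$ be proportional to $\exp\{\kappa u(x/r)\}$. Then $f_0\in\mathcal F(M,0)$, $f_0\le2$ and $\|f_0-1\|_2^2\le Cr$. Since $b\ge n^{-1/3}$, (11) gives $\mathbb EJ(\tilde g)\le Cb^{-3}$.

On the square, expansion in cosines shows that $\int|\nabla^2g|^2=J(g)$ for $g\in V$. Let $Q_1,\dots,Q_m$ be the squares of side $r$ along the bottom edge. Let $\epsilon_j$ be the uniform distance on $Q_j$ from $\tilde g$ to the affine functions. The Poincaré and Sobolev inequalities give $\epsilon_j\le Cr\|\nabla^2\tilde g\|_{L^2(Q_j)}$. Therefore
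$$\mathbb E\,\frac1m\sum_j\epsilon_j^2\le Cr^3b^{-3}\le CK^{-3}. \tag{13}$$

There is $\epsilon_0>0$, depending only on $\kappa$, such that
$$\int_{(0,1)^2}(e^{w/2}-e^{\kappa u/2})^2\ge\epsilon_0$$
whenever $w$ is uniformly within $\epsilon_0$ of an affine function. Otherwise a sequence of affine functions would converge in measure to $\kappa u$, which is not affine.

By rescaling, each $Q_j$ with $\epsilon_j\le\epsilon_0$ contributes at least $cr^2$ to $D_H(\tilde f,f_0)$. For large $K$, (13) shows that the expected number of such squares is at least $m/2$. Hence
$$\mathbb E\,D_H(\tilde f,f_0)\ge cb. \tag{14}$$

For probability densities, $\frac14\|f-f_0\|_1^2\le D_H(f,f_0)\le\|f-f_0\|_1$. Taking $b=n^{-1/3}$ in (12) and (14) gives the first assertion of the theorem. Taking $b=n^{-1/4}$ gives the second. □
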